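# Minimax Dynamic Regret of Zeroth-order Distributed Online Optimization under Byzantine Edge Attacks on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine edge attacks corrupt messages between honest agents. Liu, Tang and Mei showed that zeroth-order distributed online optimization can still have sublinear dynamic regret if known trusted links connect the network within every fixed number of rounds. A natural question is how much trust is really needed. This paper answers it for every time-varying directed network, every bound on the drift of the minimizers, and every family of link sets that the attacker may control. Divide time into windows in which the minimizer can cross the feasible set once. Let $W$ be the sum, over the windows, of the longest outage after deleting one attack set. Let $\Delta$ be the longest outage after deleting two. The minimax regret is the worst-case value $Q$ of $\max\{W,\Delta\}$, up to a factor polynomial in the number of agents, the dimension and $\log(T/Q)$. It is therefore sublinear exactly when $Q=o(T)$. The algorithm uses two function values per agent and round, and knows neither the horizon, the network nor the drift. Under the earlier assumptions, it improves the bound $O(\sqrt T+\sum_t\sqrt t\,\theta_t)$ to $O((1+\sum_t\theta_t)\log^4T)$, where $\theta_t$ is the drift in round $t$.

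*Key words:* Distributed online optimization; Byzantine attacks; Dynamic regret; Minimax rates; Zeroth-order optimization.

## 1 Introduction

### 1.1 Background and motivation

In distributed online convex optimization (DOCO), agents track the minimizer of a changing sum of private losses. Each agent depends on messages from the others, so an attacker who rewrites messages in transit can mislead a network whose agents are all honest.

Liu, Tang and Mei [1] gave the first dynamic regret guarantee against such attacks. They assume that the trusted links of any $B_0$ consecutive rounds form a strongly connected graph, and that every trusted link has a protected reverse channel. With two function values per round, their Theorem 2 gives regret $O(\sqrt T+\sum_t\sqrt t\,\theta_t)$ for convex losses and $O(\log T+\sum_t t\theta_t)$ for strongly convex losses.

They name tighter bounds and guarantees beyond uniform joint connectivity as open problems. Their experiments also suggest that untrusted links are useful, although their bounds do not reflect this. We address these three points by determining the minimax regret.

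### 1.2 Literature review

Without attacks, zeroth-order push-sum has dynamic regret $O(\sqrt T(1+P_T))$ on uniformly connected networks, where $P_T$ is the path variation [2]. For one learner with two-point feedback, square-root dependence on $P_T$ was obtained in [3], and $O(\sqrt{dT(1+P_T)})$ is attainable against arbitrary comparators [4]. Gradients that arrive in order with average delay $\bar\tau$ give $O(\sqrt{\bar\tau T(1+P_T)})$ [5]. Decentralized reductions appear in [6].

Against minimizers, $O(1+P_T)$ is known for smooth, strongly convex losses, using gradients and several exchanges per round [7]. Cutting planes give logarithmic regret when the target is fixed [8]. Push-sum is known to converge when intercommunication intervals grow slowly [9].

Reliable transmission against Byzantine faults is governed by connectivity after the removal of two fault sets. This holds in static networks [10], in dynamic networks [11] and for general fault families [12]. We use the tagged flooding of that literature, together with the idea of excluding links after a dispute [13]. We know of no earlier characterization of dynamic regret in terms of the network, the drift and the attack family.

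**Table 1.** Guarantees under edge attacks, for fixed $n$, $d$ and $B_0$.

| Result | Connectivity assumed | Dynamic regret | Lower bound |
|---|---|---|---|
| [1], Theorem 2(i) | uniform, trusted, with reverse channels | $\sqrt T+\sum_t\sqrt t\,\theta_t$ | none given |
| Corollary 2 | uniform, trusted | $(1+P_T)\log^4T$ | as in the next row |
| Theorems 1, 3 | none; only trusted links are read | $W_T\log^4(eT/W_T)$ | $W_T$ |
| Corollary 1 | none; any attack family | $Q_T\log^4(eT/Q_T)$ | $Q_T$ |

### 1.3 Contributions

a) We identify a combinatorial quantity $Q_T$ that equals the minimax dynamic regret up to a factor polynomial in $n$, $d$ and $\log(T/Q_T)$. Since the logarithm is of $T/Q_T$, this gives an exact criterion for sublinear regret.

b) We prove that untrusted links help. Outages of the links that are never attacked are paid for once per unit of drift. Outages of the trusted links are paid for only a bounded number of times. On a fixed instance, trusted links that connect the network infinitely often can therefore suffice.

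c) Under the assumptions of [1], we obtain regret linear in $P_T$ up to logarithms, with constants polynomial in $n$, $d$ and $B_0$. Differentiability and reverse channels are not needed.

Section 2 gives the model and the algorithms, Section 3 the regret bounds, Section 4 examples, and Section 5 conclusions. The main proofs are in the appendices.

*Notation.* $\mathbb B$ is the Euclidean unit ball, $\mathcal P_X$ is projection onto $X$, $S^+$ is the pseudoinverse of $S$, and $(y)_+=\max\{y,0\}$. Time intervals consist of integers. We read $0/0$ as $0$. The letter $c$ denotes absolute constants that may change between occurrences.

## 2 Preliminaries, Problem Formulation and Algorithm Design

### 2.1 Preliminaries: zeroth-order DOCO

The agents are $V=\{1,\dots,n\}$, with $n\ge2$. In round $t$, agent $i$ commits a decision $x_t^i\in X\subset\mathbb R^d$, evaluates its current loss $f_t^i$ at up to two points of $X$, and then sends a message. An edge $(i,j)\in E_t$ carries the message of $j$ to $i$. With $f_t=\sum_jf_t^j$ and $x_t^*\in\arg\min_Xf_t$, the dynamic regret is, as in [1],
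$$\mathrm{regret}_T^i=\sum_{t=1}^T\big(f_t(x_t^i)-f_t(x_t^*)\big).$$
Every summand is nonnegative.

**Assumption 1.** $X$ is compact and convex, has diameter $D$, and contains $r\mathbb B$ for some $r>0$.

**Assumption 2.** The losses are fixed in advance, convex and $L$-Lipschitz on $X$. The minimizers can be chosen with $\|x_{t+1}^*-x_t^*\|\le\theta_t$.

The nonnegative sequence $(\theta_t)$ is arbitrary. Put $P_T=\sum_{t<T}\theta_t$.

### 2.2 Problem Formulation: edge attacks on arbitrary networks

The edge sets $E_t$ and their trusted subsets $E_t^r$ are arbitrary and fixed in advance. All self-loops are present and trusted. A receiver knows on which edge a message arrives and whether that edge is trusted. Let $\mathcal L$ be the set of *links*, meaning ordered pairs of distinct agents.

**Assumption 3.** A nonempty family $\mathcal A\subset2^{\mathcal L}$, closed under taking subsets, is given. The attacker holds one set $A\in\mathcal A$. In round $t$ it may alter any messages on $(E_t\setminus E_t^r)\cap A$. It knows the losses, the graphs, the algorithm and all random draws made so far.

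The attack model of [1] is $\mathcal A=2^{\mathcal L}$. The agents know $n,X,r,L,\mathcal A$, their own indices and the round number. They do not know $A$, $T$, $(\theta_t)$ or the graph sequence.

For $A\subset\mathcal L$, let $E_t(A)=E_t^r\cup(E_t\setminus A)$. In particular, $E_t(\mathcal L)=E_t^r$.

**Definition 1.** An *$A$-journey* from $j$ to $i$ over $[a,b]$ is a sequence $j=v_a,\dots,v_b=i$ with $(v_{t+1},v_t)\in E_t(A)$ for $a\le t<b$. The interval $[a,b]$ is an *$A$-blackout* if some ordered pair of agents has no such journey.

Single rounds are blackouts, and so are subintervals of blackouts. Let $\phi_A(a)\in(a,\infty]$ be the least $b$ for which $[a,b]$ is not an $A$-blackout. Call $A$ *recurrent* if $\phi_A$ is always finite. Equivalently, the edges that lie in $E_t(A)$ infinitely often form a strongly connected graph.

**Definition 2.** Split time into consecutive *windows*. A window starting at $a$ ends at the first $b$ with $\sum_{t=a}^b\theta_t\ge D$, or at $T$ if that comes earlier. Let $\Delta_J(A)$ be the number of rounds in a longest $A$-blackout inside an interval $J$. Define
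$$W_T(A)=\sum_{\text{windows }J}\Delta_J(A),\qquad \Delta_T(A)=\Delta_{[1,T]}(A),$$
$$Q_T=\max_{A,A'\in\mathcal A}\ \max\{W_T(A),\ \Delta_T(A\cup A')\}.$$

Both $W_T$ and $\Delta_T$ are nondecreasing in $A$, and $1\le\Delta_T(A)\le W_T(A)\le T$. For $\mathcal A=2^{\mathcal L}$, we have $Q_T=W_T(\mathcal L)$.

### 2.3 Algorithm Design

We rescale so that $D=L=1$ in the algorithms and in the proofs of the upper bounds. There are four layers:

- A *tracker* follows a moving minimizer at one accuracy.
- A *learner* selects the accuracy.
- Framework 1 runs learners over a network with blackouts.
- Framework 2 audits the untrusted links.

#### 2.3.1 Zeroth-order trackers

Tracker $l\ge1$ has accuracy $\varepsilon=2^{-l}$ and a current point $x\in X$. To *probe* a function $F$ in a direction $v$ with $\|v\|\le2$, it draws $\zeta\sim\mathrm{Unif}(\mathbb B)$ and uses
$$x^-=(1-\varepsilon)x+\tfrac{\varepsilon r}2\zeta,\quad x^+=x^-+hv,\quad y=\frac{F(x^+)-F(x^-)}h,\quad h=\frac{r\varepsilon^4}{48d^3}.\tag{1}$$
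Both points lie in $X$. The shrinking and smoothing follow [14].

> **Algorithm 1 (gradient tracker).** Start at $x=0$. To update, probe a uniformly chosen coordinate vector $e_i$ and set $x\leftarrow\mathcal P_X(x-\varepsilon ye_i)$.

The second tracker stores a continuous function $U$ on $X$. Its point is a version of the functional Steiner point [15], or equivalently an averaged perturbed leader [16]. Set
$$C=2^{17}d^{11/2}l,\qquad C'=2C\big(d+\log(2C/\varepsilon)\big),$$
and let $z\in\mathbb R^d$ have density $\pi(z)\propto e^{-\|z\|/C}$. Define
$$U^*(z)=\max_{u\in X}\{\langle z,u\rangle-U(u)\},\qquad u_z=\nabla U^*(z),\qquad x=\mathbb E_zu_z.\tag{2}$$
For almost every $z$, the gradient exists and is the unique maximizer.

Let $S$ be the matrix given by Lemma A2 for the random vector $u_z-x$, and put $S_\lambda=S+\lambda I/2$. For $\xi\sim\mathrm{Unif}(\mathbb B)$, put $\mu=\mathbb E[|\xi_1|(1-\xi_1^2)]$ and
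$$\psi_\lambda(y)=\min\{(|y|-\lambda)_+,3\lambda\},\quad K(\xi)=2\xi\xi^\top-(1-\|\xi\|^2)I,\quad q_\xi(w)=\frac{w^\top K(\xi)w}{\|w\|}.$$

> **Algorithm 2 (work-function tracker).** Start with $U=0$. To update, toss a fair coin.
>
> 1. On heads, probe a uniformly chosen vector $e_i$ of an orthonormal eigenbasis of $S$. Set $\ell(u)=2dy\langle e_i,u-x\rangle$.
> 2. On tails, draw $\lambda$ uniformly from $\{2^{-1},\dots,2^{-l}\}$ and $\xi\sim\mathrm{Unif}(\mathbb B)$. Probe $S_\lambda\xi$ and set
> $$\ell(u)=\frac{(d+1)l}{6\mu}\,\psi_\lambda(y)\,q_\xi\big(S_\lambda^{-1}(u-x)\big).$$
> 3. Replace $U$ by $u\mapsto\min_{u'\in X}\{U(u')+\ell(u')+C'\|u-u'\|\}$.

Step 1 estimates the linearized loss. Step 2 adds, in expectation, a nonnegative term that pays for the estimation noise. This term never exceeds half the absolute value of the linearized loss.

#### 2.3.2 Selecting the accuracy

A learner holds one tracker for every $l\ge1$, with point $x^l$, and weights $w_l$ initialized to $\nu_l=1/(l(l+1))$. Only finitely many have been modified at any time. A *proposal* consists of a decision and a query pair.

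To make a proposal, the learner draws $l_1$ with probabilities proportional to $\nu_lw_l$, and independently draws $l_2$ with probabilities $\nu_l$. The decision is $x^{l_1}$. A fair coin selects one of two queries:

- The pair is $(x^{l_1},x^{l_2})$. On receiving $y=F(x^{l_1})-F(x^{l_2})$, the learner multiplies $w_{l_2}$ by $1+y/2$.
- The pair is a fresh probe $(x^+,x^-)$ of tracker $l_2$. On receiving the difference, the learner updates that tracker.

An unanswered proposal changes nothing. The weight update is a sampled form of the product rule of [17].

#### 2.3.3 Learning across blackouts

The agents must evaluate their losses at common points, although they cannot agree on when a blackout ends. We use acknowledgments as in a synchronizer [18], and interleaved learners as in [19]. We add random alignment of the queries and a separate learner for each dyadic age of information.

Agent 1 is the leader. It holds a learner $(\kappa,m)$ for each $\kappa\in\{0,1,2,3\}$ and each *level* $m\ge0$. It issues *plans* at the starts of rounds $\tau_1<\tau_2<\cdots$. Round $t$ has level $m$ in plan $k$ if $2^m\le t-\tau_k<2^{m+1}$. Let $I_{k,m}$ be the set of such rounds in $[\tau_{k+1},\tau_{k+3})$.

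> **Framework 1.** *Input:* a set $B\subset\mathcal L$ and a starting round $\tau_1$. Only messages on $E_t(B)$ are read.
>
> 1. **Plans.** Plan $k$ contains $k$, $\tau_k$, a fresh uniform $\omega_k\in\{0,1,2\}$, and a proposal of learner $(k\bmod4,m)$ for each $m$ with $2^m\le\tau_k$.
> 2. **Decisions.** An agent whose newest plan is $k$ plays the decision that plan $k-1$ gives for the level of the current round. If there is none, it plays $0$.
> 3. **Queries.** That agent queries the pair that plan $k-\omega_k$ gives for the level of the current round, and records the difference. If there is none, it records $0$.
> 4. **Messages.** Each agent acknowledges each plan on receipt. Its acknowledgment of plan $k+3$ lists the sum of its records over $I_{k,m}$ for each level in plan $k$. In every round it sends its newest plan and all acknowledgments of that plan that it holds.
> 5. **Updates.** The leader issues the next plan as soon as it holds all $n$ acknowledgments of the current one. Just before issuing plan $k+4$, it checks whether $(\omega_k,\omega_{k+1},\omega_{k+2})=(0,1,2)$. If so, it answers each proposal of plan $k$ with $I_{k,m}\ne\emptyset$, using the total of the reported sums divided by $n2^m$.

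A message in round $t$ contains $O((n+d)\log(2t))$ numbers.

#### 2.3.4 Auditing untrusted links

We first describe *certified broadcast*, a form of the tagged flooding in [10–12]. An item includes the name of its origin. To broadcast it, the origin stores a copy with an empty *tag*, which is a set of links. All stored copies are forwarded in every round. A receiver stores each incoming copy, first adding the incoming link to its tag if that link is currently untrusted. An agent *accepts* an item when, for every $A'\in\mathcal A$, it holds a copy whose tag is disjoint from $A'$.

> **Framework 2.** Start with $B=\emptyset$ and open the first run in round 1. Openings, confirmations and logs are sent by certified broadcast.
>
> 1. The leader opens a run by broadcasting its index and $B$. An agent that accepts the opening of a newer run erases its Framework 1 state, joins that run and confirms.
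> 2. After accepting all $n$ confirmations, the leader starts Framework 1 with input $B$ and new learners. These messages carry the run index, and messages with another index are ignored.
> 3. At the start of round $t+1$, each agent broadcasts a log of the Framework 1 messages it sent and received in round $t$, including empty ones.
> 4. If two logs accepted by the leader disagree about a message on a link outside $B$, it adds that link to $B$ and opens a new run.

If corrupted data make an instruction meaningless, the agent skips it and, if necessary, plays $0$.

## 3 Regret Bounds and Minimax Optimality

### 3.1 Theoretical analysis for Algorithms 1 and 2

Fix convex $1$-Lipschitz functions $F_1,\dots,F_N:X\to[0,\infty)$ and points $u_1,\dots,u_N\in X$. Put $P=\sum_{k<N}\|u_{k+1}-u_k\|$.

**Lemma 1.** *Suppose tracker $l$ is updated on $F_1,\dots,F_N$, and let $x_k$ be its point before update $k$. Then*
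$$\mathbb E\sum_kF_k(x_k)\le3\sum_kF_k(u_k)+\Gamma_l(1+P)+\gamma_lN.$$
*For Algorithm 1, $\Gamma_l=d2^l$ and $\gamma_l=4\cdot2^{-l}$. For Algorithm 2, $\Gamma_l=2C'\le cd^{13/2}l^2$ and $\gamma_l=14\sqrt d\,2^{-l}$.*

*Proof:* See Appendix B.

**Lemma 2.** *Suppose proposal $k$ of a learner is answered using $F_k$ with probability $1/27$, independently of that proposal and of the past. Then its decisions satisfy, for every $l\ge1$,*
$$\mathbb E\sum_kF_k(x_k)\le6\sum_kF_k(u_k)+cl^2\Gamma_l(1+P)+2\gamma_lN.$$

*Proof:* See Appendix C.

### 3.2 Theoretical analysis for Frameworks 1 and 2

For $0<w\le T$ and a sufficiently large absolute constant $c$, define
$$\mathcal R_T(w)=cnLD\times\begin{cases}\sqrt{dTw}\,\log^2(e^4T/w)&\text{for Algorithm 1},\\ d^{13/2}\,w\log^4(e^4T/w)&\text{for Algorithm 2}.\end{cases}$$
Both functions are nondecreasing in $w$, and both are $o(T)$ when $w=o(T)$.

**Theorem 1 (Arbitrary connectivity).** *Let Assumptions 1–2 hold. Suppose no message on $E_t(B)$ is altered, as is automatic for $B=\mathcal L$. Then Framework 1 satisfies, for every $T$,*
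$$\mathbb E\max_i\sum_{t=\tau_1}^T\big(f_t(x_t^i)-f_t(x_t^*)\big)\le\mathcal R_T\big(W_T(B)\big).$$

*Proof:* See Appendix D.

**Theorem 2 (Unknown attack set).** *Let Assumptions 1–3 hold, and run Framework 2 against an attacker holding $A$.*

*i) For every $T$,*
$$\mathbb E\max_i\mathrm{regret}_T^i\le(|A|+1)\Big[\mathcal R_T\big(W_T(A)\big)+3nLD\max_{A'\in\mathcal A}\Delta_T(A\cup A')\Big].$$

*ii) Suppose $W_T(A)=o(T)$ and $A\cup A'$ is recurrent for every $A'\in\mathcal A$. Then $\mathbb E\max_i\mathrm{regret}_T^i=o(T)$ for every fixed loss sequence and attack strategy.*

*Proof:* See Appendix E.

### 3.3 Lower bounds and sublinearity of regret

**Theorem 3.** *Fix $X$, the graphs, $(\theta_t)$ and $A,A'\in\mathcal A$. Consider any algorithm, even one that knows these data and $T$, and in which each agent sees its whole local loss after deciding. The following hold with linear losses satisfying Assumption 2.*

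*i) For some losses and an attack on $A$, some agent has expected regret at least $LD\,W_T(A)/(4n)$.*

*ii) For some losses and an attack on either $A$ or $A'$, some agent has expected regret at least $LD\,\Delta_T(A\cup A')/2$.*

*iii) If $A\cup A'$ is not recurrent and the algorithm runs indefinitely, then on one fixed instance some agent's expected regret is not $o(T)$.*

*Proof:* See Appendix F.

Let $R_T^*$ be the infimum over algorithms of the supremum of $\max_i\mathbb E\,\mathrm{regret}_T^i$ over the losses and attacks allowed by Assumptions 2–3.

**Corollary 1 (Minimax regret).** *For all graphs, drift bounds and attack families,*
$$\frac{LD}{4n}\,Q_T\ \le\ R_T^*\ \le\ cn^3d^{13/2}LD\,Q_T\log^4\frac{e^4T}{Q_T}.$$
*In particular, $R_T^*=o(T)$ if and only if $Q_T=o(T)$. In that case, Framework 2 with either tracker has worst-case regret $o(T)$.*

*Proof:* Combine Theorems 2(i) and 3(i)–(ii), using $|A|+1\le n^2$ and the monotonicity of $\mathcal R_T$. ∎

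**Corollary 2 (Uniform joint connectivity).** *Suppose the trusted edges of any $B_0$ consecutive rounds form a strongly connected graph. Framework 1 with $B=\mathcal L$, $\tau_1=1$ and Algorithm 2 satisfies*
$$\mathbb E\max_i\mathrm{regret}_T^i\le cn^2d^{13/2}B_0L(D+P_T)\log^4(e^4T).$$
*With either tracker, this regret is $o(T)$ whenever $P_T=o(T)$.*

*Proof:* The set reached from any agent grows at least once every $B_0$ rounds until it equals $V$. Blackouts therefore have at most $(n-1)B_0$ rounds. There are at most $1+P_T/D$ windows. Apply Theorem 1. ∎

### 3.4 Comparison between the algorithms

Algorithm 1 needs one projection per update and already attains the exact threshold for sublinear regret. Algorithm 2 attains the minimax rate up to the stated factor, but we do not claim that it runs in polynomial time. The powers of $n$, $d$ and the logarithm are not optimized.

**Remark 1 (Comparison with [1]).** Our methods use agent indices, a leader and longer messages. In Framework 2, message size grows with time and can be exponential in the number of links. As in [1], regret is charged at decisions, but our queries may be far from them. We do not prove asymptotic consensus or a deterministic guarantee. For strongly convex losses with an almost stationary minimizer, the $O(\log T)$ bound of [1] is smaller than ours by logarithmic factors.

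## 4 Examples

The following examples are analytical. The parameters $n,d,L,D$ are fixed.

**Example 1 (Growing outages).** Let $\mathcal A=2^{\mathcal L}$, $\phi_{\mathcal L}(t)-t\asymp t^\alpha$ and $\theta_t=Dt^{-\beta}$, with $\alpha,\beta\in(0,1)$. A full window starting at $t$ has length of order $t^\beta$ and contributes order $t^{\min\{\alpha,\beta\}}$. Thus $Q_T\asymp T^{1-(\beta-\alpha)_+}$. Sublinear worst-case regret is possible exactly when $\beta>\alpha$.

**Example 2 (Average delay is not the right measure).** Let all links be present and trusted, except during the intervals $[2^k,2^k+2^{2k/3}]$, when none is present. Let $\theta_t=Dt^{-1/3}$. There are order $T^{2/3}$ windows and order $T^{2/3}$ disconnected rounds, so the minimax regret is $T^{2/3}$ up to logarithms. The average delay is $\bar\tau\asymp T^{1/3}$, so a bound of the form $\sqrt{\bar\tau T(1+P_T)}$ is linear in $T$.

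**Example 3 (Normal links help).** Setting II of [1] is a complete graph on two trusted clusters, with an attacked matching between them. A trusted bridge appears after gaps $20,30,40,\dots$, so the theory of [1] does not apply.

Take $\theta_t=Dt^{-1/2}$. Windows and gaps near time $t$ both have length of order $\sqrt t$, so $W_T(\mathcal L)\asymp T$. By Theorem 3(i), every method that reads only trusted links has linear worst-case regret. However, the links that are never attacked are strongly connected in each round, so $W_T(A)=O(\sqrt T)$. Also $\Delta_T(\mathcal L)=O(\sqrt T)$. Theorem 2 with $\mathcal A=2^{\mathcal L}$ and Algorithm 2 gives regret $O(\sqrt T\log^4T)$.

**Example 4 (No trusted links).** Let $\mathcal A$ consist of all sets of at most $p$ links. Suppose the union of any $B_0$ consecutive graphs remains strongly connected after deleting any $p$ links. Suppose also that the links occurring infinitely often remain strongly connected after deleting any $2p$. By Theorem 2(ii), regret is sublinear on every instance with $P_T=o(T)$. By Theorem 3(iii), the second condition is necessary when only self-loops are trusted.

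## 5 Conclusion

Dynamic regret under Byzantine edge attacks is governed by two costs. Outages left by one attack set are paid for once per unit of drift. Outages left by two attack sets are paid for a bounded number of times. These costs determine the minimax regret up to polynomial factors in $n$, $d$ and $\log(T/Q_T)$, and they determine exactly when it is sublinear. Remaining questions include the sharp dependence on $n$ and $d$, efficient implementations, and attackers limited only by a per-round budget.

## Appendix A. Commonly used results

**Lemma A1.** *Let $F$ be convex and $1$-Lipschitz. In (1), $g=\nabla F(x^-)$ exists almost surely. For every fixed $v$ with $\|v\|\le2$ and every $u\in X$,*
$$\mathbb E|y-\langle g,v\rangle|\le\frac{\varepsilon^3}{3d^2},\qquad\langle g,u-x\rangle\le F(u)-F(x)+2\varepsilon.$$

*Proof:* Convex functions are differentiable almost everywhere in the interior of their domain, and convexity gives
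$$0\le y-\langle g,v\rangle\le\langle\nabla F(x^+)-\nabla F(x^-),v\rangle.$$
The points $x^\pm$ are uniform on balls of radius $\varepsilon r/2$ whose centers are at most $2h$ apart. Their laws have total variation distance at most $1-(1-4h/(\varepsilon r))^d\le4dh/(\varepsilon r)$. Since $|\langle\nabla F,v\rangle|\le2$, the right side has mean at most $16dh/(\varepsilon r)=\varepsilon^3/(3d^2)$. The second claim follows from convexity and $\|x^--x\|\le\varepsilon$. ∎

**Lemma A2 (Lewis position [20]).** *For a random vector $v$ with $\|v\|\le1$, there is a positive semidefinite matrix $S$, whose range is the span of the support of $v$, such that for all $a$,*
$$\mathbb E\frac{\langle a,v\rangle^2}{\|S^+v\|}=\|Sa\|^2,\qquad\mathbb E|\langle a,v\rangle|\le\sqrt d\,\|Sa\|,\qquad\|S\|\le1.$$

*Proof:* If $v=0$ almost surely, take $S=0$. Otherwise work on the span and minimize $\mathbb E\|Mv\|-\log|\det M|$ over invertible $M$. A minimizer exists because the first term is a norm of $M$. By polar decomposition, it may be taken positive definite.

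Differentiating along $(I+tH)M$ gives $\mathbb E[ww^\top/\|w\|]=I$ for $w=Mv$. Set $S=M^{-1}$ on the span and $S=0$ on its orthogonal complement. This proves the first claim and gives $\mathbb E\|S^+v\|\le d$. The second claim follows by Cauchy–Schwarz. Finally, $|\langle a,v\rangle|\le\|Sa\|\|S^+v\|$ and the first claim give $\|Sa\|\le\mathbb E|\langle a,v\rangle|\le\|a\|$. ∎

**Lemma A3.** *We have $\mu\ge1/(4\sqrt d)$. For $a\ne0$,*
$$\mathbb E\big[\psi_\lambda(\langle a,\xi\rangle)K(\xi)\big]=\frac{2aa^\top}{(d+1)\|a\|}\,\mathbb E\big[|\xi_1|(1-\xi_1^2)\mathbf 1\{\lambda<\|a\||\xi_1|<4\lambda\}\big].$$

*Proof:* Rotate $a$ to the first axis. Given $\xi_1=t$, every other coordinate has second moment $(1-t^2)/(d+1)$. By symmetry,
$$\mathbb E[K(\xi)\mid\xi_1=t]=\tfrac2{d+1}\big((d+2)t^2-1\big)e_1e_1^\top.$$
The density of $\xi_1$ is $\varrho(t)=\varrho(0)(1-t^2)^{(d-1)/2}$, and $(t(1-t^2)\varrho)'=(1-(d+2)t^2)\varrho$. Integration by parts proves the identity.

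Direct integration gives $\mu=2\varrho(0)/(d+3)$. A density bounded by $\varrho(0)$ has second moment at least $1/(12\varrho(0)^2)$, while $\mathbb E\xi_1^2=1/(d+2)$. Hence $\mu\ge\sqrt{(d+2)/3}/(d+3)\ge1/(4\sqrt d)$. ∎

## Appendix B. Proof of Lemma 1

### B.1 Algorithm 1

For $|y|\le1$, the map $y\mapsto\|x-\varepsilon ye_i-u\|^2$ is $3\varepsilon$-Lipschitz. By Lemma A1, replacing $y$ by $g_i$ changes its mean by at most $3\varepsilon^2/d$. Conditionally on the past, the new point $x'$ therefore satisfies
$$\mathbb E\|x'-u\|^2\le\|x-u\|^2-\frac{2\varepsilon}d\big(F(x)-F(u)-2\varepsilon\big)+\frac{4\varepsilon^2}d.$$
Moving the comparator from $u_k$ to $u_{k+1}$ adds at most $2\|u_{k+1}-u_k\|$ to the squared distance. Summation gives
$$\mathbb E\sum_k\big(F_k(x_k)-F_k(u_k)\big)\le\frac d{2\varepsilon}(1+2P)+4\varepsilon N.$$

### B.2 Algorithm 2

Use the potential $\Psi(U)=\mathbb E_zU^*(z)$. It is $1$-Lipschitz in the supremum norm. Since $\mathbb Ez=0$ and $\mathbb E\|z\|=dC$,
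$$\Psi(U)+U(u)\ge0\quad(u\in X),\qquad\Psi(0)\le dC.\tag{B.1}$$

Consider one update. In Steps 1–3, condition on the past and on $\zeta$. This fixes $g$, with $\|g\|\le1$. Let $\ell^0$ be $\ell$ with $y$ replaced by $\langle g,v\rangle$. Put $s=\|Sg\|\le1$ and $s_\lambda=\|S_\lambda g\|$, so that $s\le s_\lambda\le s+\lambda/2$.

*Step 1: the mean of $\ell^0$.* Call $\lambda$ *active* for $t\in[0,1]$ if $\lambda<s_\lambda t<4\lambda$. Let
$$\mu_\lambda=\mathbb E\big[|\xi_1|(1-\xi_1^2)\mathbf 1\{\lambda\text{ is active for }|\xi_1|\}\big].$$
Lemma A3 with $a=S_\lambda g$ gives
$$\mathbb E\ell^0(u)=\langle g,u-x\rangle+\frac1{6\mu}\sum_\lambda\mu_\lambda\frac{\langle g,u-x\rangle^2}{s_\lambda\|S_\lambda^{-1}(u-x)\|}.\tag{B.2}$$
An active scale lies in $(st/4,2st)$, which contains at most three powers of two. Thus $\sum_\lambda\mu_\lambda\le3\mu$. Since $|\langle g,u-x\rangle|\le s_\lambda\|S_\lambda^{-1}(u-x)\|$,
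$$\mathbb E\ell^0(u)\le\langle g,u-x\rangle+\tfrac12|\langle g,u-x\rangle|.\tag{B.3}$$

*Step 2: the gain.* Evaluate (B.2) at $u_z$ and average over $z$. The linear term vanishes by (2). On the range of $S$ we have $\|S_\lambda^{-1}v\|\le\|S^+v\|$, so Lemma A2 gives
$$\mathbb E\,\mathbb E_z\ell^0(u_z)\ge\frac1{6\mu}\sum_\lambda\mu_\lambda\frac{s^2}{s_\lambda}.$$
If $st>\varepsilon$, one of the scales lies in $[st/2,st)$. This scale is active for $t$ and has $s_\lambda\le2s$. Consequently,
$$\mathbb E\,\mathbb E_z\ell^0(u_z)\ge\frac s{12\mu}\mathbb E\big[|\xi_1|(1-\xi_1^2)\mathbf 1\{s|\xi_1|>\varepsilon\}\big]\ge\frac s{12}-\frac{\sqrt d\,\varepsilon}3.\tag{B.4}$$

*Step 3: stability.* Let $\beta_z(a)=U^*(z+a)-U^*(z)-\langle a,u_z\rangle\ge0$. For $\|a\|\le C$, we have $|\pi(z-a)/\pi(z)-1|\le2\|a\|/C$. Convexity, a change of variables and Lemma A2 give
$$\begin{aligned}\mathbb E_z\beta_z(a)&\le\mathbb E_z\langle a,u_{z+a}-u_z\rangle\\&=\mathbb E_z\Big[\langle a,u_z-x\rangle\Big(\frac{\pi(z-a)}{\pi(z)}-1\Big)\Big]\le\frac{2\sqrt d}C\|a\|\|Sa\|.\end{aligned}\tag{B.5}$$
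We now bound $\mathcal E=\Psi(U+\ell^0)-\Psi(U)+\mathbb E_z\ell^0(u_z)$.

On heads, $\mathcal E=\mathbb E_z\beta_z(-2d\langle g,e_i\rangle e_i)$. By (B.5), this case contributes at most $4d^{3/2}g^\top Sg/C\le4d^{3/2}s/C$ to $\mathbb E\mathcal E$.

On tails, $\|K(\xi)\|\le2$, so $q_\xi$ is $6$-Lipschitz. Also $(d+1)/(6\mu)\le\frac43d^{3/2}$ and $\psi_\lambda\le3\lambda$. Therefore
$$|\ell^0(u)-\ell^0(u_z)|\le24d^{3/2}l\lambda\|S_\lambda^{-1}(u-u_z)\|\le\max_a\langle a,u-u_z\rangle,$$
where $a$ ranges over the $2d$ vectors $\pm24d^2l\lambda S_\lambda^{-1}e_i$. Substitution in the definition of the conjugate yields
$$(U+\ell^0)^*(z)+\ell^0(u_z)-U^*(z)\le\max_a\beta_z(a)\le\sum_a\beta_z(a).$$
These vectors satisfy $\|a\|\le48d^2l\le C$ and $\|Sa\|\le24d^2l\lambda$. By (B.5), $\mathcal E\le4608\,d^{11/2}l^2\lambda/C$.

Moreover, $\ell^0=0$ unless $s_\lambda>\lambda$, which forces $\lambda<2s$. Such scales sum to at most $4s$, and each is used with probability $1/(2l)$. Adding the two cases gives
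$$\mathbb E\mathcal E\le9220\,d^{11/2}ls/C\le s/12.$$
Together with (B.4), this proves
$$\mathbb E\Psi(U+\ell^0)\le\Psi(U)+\sqrt d\,\varepsilon/3.\tag{B.6}$$

*Step 4: the remaining errors.* From now on, average over $\zeta$ as well. In the supremum norm, $\ell$ is Lipschitz in $y$ with constant at most
$$\max\{2d,\ \tfrac{16}3d^{3/2}l/\varepsilon\}\le3d^2/\varepsilon^2.$$
Lemma A1 gives $\mathbb E\|\ell-\ell^0\|_\infty\le\varepsilon$.

The updated function $U'$ satisfies $(U')^*(z)\le(U+\ell)^*(z)+(\|z\|-C')_+$, because $X$ has diameter one. The variable $\|z\|/C$ is Gamma distributed with shape $d$, so
$$\mathbb E(\|z\|-C')_+\le2C\,\mathbb Ee^{(\|z\|-C')/(2C)}=2C\,2^de^{-C'/(2C)}\le\varepsilon.$$
Hence (B.6) gives
$$\mathbb E\Psi(U')\le\Psi(U)+3\sqrt d\,\varepsilon.\tag{B.7}$$
The function $t\mapsto t+|t|/2$ is increasing. For $a,b\ge0$, its value at $a-b$ is at most $\frac32a-\frac12b$. Since $F\ge0$, (B.3) and Lemma A1 give
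$$\mathbb E\ell(u)\le\tfrac32F(u)-\tfrac12F(x)+4\varepsilon.\tag{B.8}$$

*Step 5: summation.* Put $u_{N+1}=u_N$. The update rule gives
$$U_{k+1}(u_{k+1})\le U_k(u_k)+\ell_k(u_k)+C'\|u_{k+1}-u_k\|.$$
Sum over $k$ and apply (B.1), (B.7) and (B.8):
$$0\le dC+C'P+\tfrac32\sum_kF_k(u_k)-\tfrac12\mathbb E\sum_kF_k(x_k)+7\sqrt d\,\varepsilon N.$$
Since $dC\le C'$, the lemma follows. ∎

## Appendix C. Proof of Lemma 2

Put $p_l=\nu_l/54$. Tracker $l$ is updated at each step with probability $p_l$, independently across steps and independently of its own draws. Condition on the set of update steps and apply Lemma 1. Passing to a subsequence does not increase $P$. Moreover, $x_k^l$ is independent of whether step $k$ is an update. Taking expectations and dividing by $p_l$ gives
$$\mathbb E\sum_kF_k(x_k^l)\le3\sum_kF_k(u_k)+\Gamma_l(1+P)/p_l+\gamma_lN.\tag{C.1}$$

Given the past, the mean of $F_k(x_k)$ is $\bar F=\sum_l\nu_lw_lF_k(x_k^l)/\sum_l\nu_lw_l$. The expected change of $\sum_lw_l$ is
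$$\tfrac12\sum_lp_lw_l\big(\bar F-F_k(x_k^l)\big)=0.$$
The weights are positive and initially sum to one. By Jensen's inequality, each final weight satisfies $\mathbb E\log w_l\le0$.

For $|y|\le1$, we have $\log(1+y/2)\ge\min\{0.4y,0.8y\}$. If $y=a-b$ with $a,b\ge0$, this is at least $0.4a-0.8b$. Therefore
$$0\ge\log\nu_l+p_l\,\mathbb E\sum_k\big(0.4F_k(x_k)-0.8F_k(x_k^l)\big).$$
Combine this with (C.1), using $1/p_l\le cl^2$ and $\log(1/\nu_l)\le c\Gamma_l$. ∎

## Appendix D. Proof of Theorem 1

Omit $B$ from the notation, and write $W=W_T(B)$. Decisions up to $T$ are unchanged if, after $T$, all losses are zero and all links are present and trusted. Make this modification, so that every $\tau_k$ is finite.

*Step 1: the timetable.* The times $\tau_k$ depend only on $\tau_1$ and the sets $E_t(B)$. Everyone holds plan $k$ by the start of round $\phi(\tau_k)$, so $\tau_{k+1}\le\phi(\phi(\tau_k))$. Thus $H_k=[\tau_k,\tau_{k+3})\cap[1,T]$ is covered by six blackouts. For every window $J$,
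$$|H_k\cap J|\le6\Delta_J,\qquad\text{and hence}\qquad|H_k|\le6W.\tag{D.1}$$

During $[\tau_k,\tau_{k+1})$, each agent's newest plan is $k-1$ or $k$. This has two consequences:

- Decisions of plan $k$ are used only in $[\tau_{k+1},\tau_{k+3})$.
- If $(\omega_k,\omega_{k+1},\omega_{k+2})=(0,1,2)$, all agents query according to plan $k$ throughout that interval.

*Step 2: default decisions.* There are at most $6W$ rounds in $H_1$. A later default decision requires a missing level of some plan $k$, and hence a round $t\in H_k$ with $t-\tau_k>\tau_k$. Take the largest such $k$. All these defaults lie in $[1,\max H_k]$, which has at most $2|H_k|\le12W$ rounds. So at most $18W$ rounds contain a default.

*Step 3: reduction to the learners.* Call $(k,m)$ a *step* if $2^m\le\tau_k$ and $I_{k,m}$ meets $[1,T]$. Every step has $2^m\le|H_k|$. Let $x_{k,m}$ be its proposed decision, and set
$$F_{k,m}(x)=\frac1{n2^m}\sum_{t\in I_{k,m},\,t\le T}\big(f_t(x)-f_t(x_t^*)\big).$$
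This function is deterministic, nonnegative, convex and $1$-Lipschitz. Simultaneously for all agents, the regret on $[\tau_1,T]$ is at most
$$18nW+n\sum_{\text{steps }(k,m)}2^mF_{k,m}(x_{k,m}).\tag{D.2}$$

Fix a residue $\kappa$ of $k$ modulo $4$. The triples $(\omega_k,\omega_{k+1},\omega_{k+2})$ for this residue are disjoint. Each step of learner $(\kappa,m)$ is therefore answered independently with probability $1/27$. By Step 1, the answer is the exact difference of $F_{k,m}$. The learner's other proposals are either unanswered or come after all its steps. Lemma 2 applies.

*Step 4: comparators.* Use $u_k=x_{\tau_k}^*$. For the fixed residue, the intervals $H_k$ are disjoint. Call a nonempty $H_k$ *inner* if it lies in one window, and *crossing* otherwise.

Divide the steps of learner $(\kappa,m)$ into consecutive groups. The inner steps of one window form one group, and each crossing step forms its own. Let $G_m$ be the number of groups and $N_m$ the number of steps.

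The value $F_{k,m}(u_k)$ is at most one, and at most the path length of the minimizers within $H_k$. Their path length inside a window is less than one. Each group therefore contributes at most one to $\sum_kF_{k,m}(u_k)$. The comparator moves at most one within a group and at most one between groups. For $N_m\ge1$, it follows that
$$\sum_kF_{k,m}(u_k)\le G_m,\qquad1+P\le2G_m.\tag{D.3}$$

*Step 5: summing over levels.* By (D.1), window $J$ has an inner group at level $m$ only if $2^m\le6\Delta_J$. Inner groups thus contribute at most $12W$ to $\sum_m2^mG_m$.

A crossing interval $H_k$ contributes at most $2|H_k|$. Each window meets at most two crossing intervals of the fixed residue. By (D.1), their total length is at most $12W$. Hence
$$\sum_m2^mG_m\le36W,\qquad\sum_m2^mN_m\le2\sum_{k\equiv\kappa}|H_k|\le2T.\tag{D.4}$$

Apply Lemma 2 with the same $l$ to all learners. By (D.2)–(D.4), the expected maximal regret is at most
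$$cn\big(l^2\Gamma_lW+\gamma_lT\big)\qquad\text{for every }l\ge1.$$
For Algorithm 2, take $l=\lceil\log_2(2T/W)\rceil$. For Algorithm 1, take $l=\lceil\frac12\log_2(T/(dW))\rceil$ if $T>dW$. Otherwise use the trivial bound $nT\le n\sqrt{dTW}$. Restoring $L$ and $D$ completes the proof. ∎

## Appendix E. Proof of Theorem 2

*Step 1: certified broadcast.* Every accepted item was really broadcast by its origin. Indeed, acceptance requires a copy whose tag avoids the true set $A$. Such a copy was either created by the origin or received unaltered from an agent holding a copy whose tag also avoids $A$. Induction on time proves the claim.

Put $\bar\phi(a)=\max_{A'\in\mathcal A}\phi_{A\cup A'}(a)$, with $\bar\phi(\infty)=\infty$. An $(A\cup A')$-journey delivers an unaltered copy whose tag avoids $A'$. So an item broadcast by the start of round $a$ is accepted everywhere by the start of round $\bar\phi(a)$. The interval $[a,\bar\phi(a))$ has at most $\max_{A'}\Delta_T(A\cup A')$ rounds in $[1,T]$.

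*Step 2: the runs.* Accepted logs are authentic, so only attacked links enter $B$. Thus $B\subset A$, and there are at most $|A|+1$ runs.

Consider a run opened in round $a$ with set $B$. Let $a'$ be the next opening. Let $b\ge a$ be the first round in which a Framework 1 message on a link outside $B$ is altered. Either may be infinite.

Unless the run has already ended, its first plan is issued at some $\tau_1\le\bar\phi(\bar\phi(a))$. The logs of round $b$ force $a'\le\bar\phi(b+1)$. Call a round of the run *regular* if it lies in $[\tau_1,b]$. Every other round of the run lies in
$$[a,\bar\phi(a))\ \cup\ [\bar\phi(a),\bar\phi(\bar\phi(a)))\ \cup\ [b+1,\bar\phi(b+1)),\tag{E.1}$$
where the last interval is empty if $b=\infty$. The total number $Z_T$ of irregular rounds up to $T$ therefore satisfies
$$Z_T\le3(|A|+1)\max_{A'\in\mathcal A}\Delta_T(A\cup A').$$

*Step 3: regular rounds.* Compare the run with an ideal execution of Framework 1 that has the same $B$, $\tau_1$ and random draws, but is never attacked or interrupted. Their decisions agree in regular rounds. Since regret summands are nonnegative, the regret in those rounds is at most the ideal regret on $[\tau_1,T]$.

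The draws from round $\tau_1$ onward are independent of the history that determines $B$ and $\tau_1$. Conditionally on that history, Theorem 1 bounds the expected ideal regret by $\mathcal R_T(W_T(B))\le\mathcal R_T(W_T(A))$. Summing over runs gives
$$\mathbb E\max_i\mathrm{regret}_T^i\le(|A|+1)\mathcal R_T(W_T(A))+nLD\,\mathbb EZ_T.$$
This proves (i).

Under the hypothesis of (ii), every interval in (E.1) is finite. Thus $\sup_TZ_T<\infty$ on every sample path. Since $Z_T/T\le1$, dominated convergence gives $\mathbb EZ_T=o(T)$. ∎

## Appendix F. Proof of Theorem 3

Choose $p_+,p_-\in X$ at distance $D$, and set $e=(p_--p_+)/D$. The functions $h_\pm(x)=\pm L\langle e,x\rangle$ are minimized on $X$ at $p_\pm$, and
$$\big(h_+(x)-h_+(p_+)\big)+\big(h_-(x)-h_-(p_-)\big)=LD\qquad(x\in X).\tag{F.1}$$

*i)* Keep either the odd or the even windows, whichever contribute at least $W_T(A)/2$. In each kept window, choose a longest $A$-blackout and agents $j,i$ with no journey from $j$ to $i$ over it. Draw an independent fair sign, and give $j$ the corresponding loss $h_\pm$ throughout that blackout. All other losses are zero.

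Place the minimizer at the corresponding $p_\pm$ throughout the kept window. Between two kept windows lies a full window with zero losses and drift allowance at least $D$. The minimizer can move along $[p_+,p_-]$ there, so Assumption 2 holds.

The attacker replaces all messages on $E_t\setminus E_t(A)$ by a constant. During a chosen blackout, the decisions of $i$ are then independent of its sign. By (F.1), each such round costs $i$ exactly $LD/2$ in expectation. The expected regrets of all agents sum to at least $LD\,W_T(A)/4$. Some choice of signs and some agent therefore attain the stated bound.

*ii)* Take a longest $(A\cup A')$-blackout $[a,b]\subset[1,T]$, with no journey from $j$ to $i$. Define two instances. In instance $+$, agent $j$ has loss $h_+$ on $[a,b]$ and the attacker holds $A$. In instance $-$, it has loss $h_-$ on $[a,b]$ and the attacker holds $A'$. All other losses are zero, and the minimizer is constant in each instance.

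Represent each agent's randomness by one fresh seed per round, and use the same seeds in both instances. Let $V_t$ be the set of agents reached from $j$ by $(A\cup A')$-journeys over $[a,t]$. In round $t\in[a,b)$, any edge from $V_t$ to an agent outside $V_{t+1}$ is untrusted and belongs to $A\cup A'$. On such an edge the attackers act as follows:

- If it belongs to $A$, the attacker in instance $+$ delivers the message sent in instance $-$.
- Otherwise, the attacker in instance $-$ delivers the message sent in instance $+$.

No other message is altered. Each attacker can simulate both executions round by round from the seeds drawn so far.

By induction, agents outside $V_t$ have the same state in both instances at the start of round $t$. Since $i\notin V_b$, its decisions agree throughout $[a,b]$. By (F.1), its two expected regrets sum to at least $LD(b-a+1)$. This proves (ii).

*iii)* If $A\cup A'$ is not recurrent, there are $a$, $j$ and $i$ with no journey from $j$ to $i$ over any $[a,b]$. Use the construction in (ii) with $b=\infty$. The two expected regrets sum to at least $LD(T-a+1)$ for every $T\ge a$, so they cannot both be $o(T)$. ∎

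## References

[1] Y. Liu, Y. Tang, W. Mei. Zeroth-order algorithms for distributed online optimization against Byzantine edge attacks. arXiv:2511.05104.

[2] Y. Xiong, X. Li, K. You, L. Wu. Distributed online optimization in time-varying unbalanced networks without explicit subgradients. arXiv:2202.11313.

[3] T. Yang, L. Zhang, R. Jin, J. Yi. Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient. ICML, 2016.

[4] C. He, B. Jiang, S. Zhang. Non-stationary bandit convex optimization: a near-optimal algorithm with two-point feedback. arXiv:2508.04654.

[5] Y. Wan, C. Yao, Y. Ma, M. Song, L. Zhang. Non-stationary delayed online convex optimization: from full-information to bandit setting. arXiv:2305.12131.

[6] Y. Wan. Black-box reductions for decentralized online convex optimization in changing environments. COLT, 2025.

[7] N. Eshraghi, B. Liang. Improving dynamic regret in distributed online mirror descent using primal and dual information. arXiv:2112.03504.

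[8] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.

[9] A. Olshevsky, I. Ch. Paschalidis, A. Spiridonoff. Fully asynchronous push-sum with growing intercommunication intervals. arXiv:1802.08634.

[10] D. Dolev. The Byzantine generals strike again. Journal of Algorithms, 1982.

[11] A. Maurer, S. Tixeuil, X. Défago. Reliable communication in a dynamic network in the presence of Byzantine faults. arXiv:1402.0121.

[12] M. V. N. A. Kumar, P. R. Goundan, K. Srinathan, C. Pandu Rangan. On perfectly secure communication over arbitrary networks. PODC, 2002.

[13] Z. Beerliová-Trubíniová, M. Hirt. Efficient multi-party computation with dispute control. TCC, 2006.

[14] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.

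[15] M. Sellke. Chasing convex bodies optimally. SODA, 2020.

[16] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. Journal of Computer and System Sciences, 2005.

[17] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.

[18] B. Awerbuch. Complexity of network synchronization. Journal of the ACM, 1985.

[19] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.

[20] D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Mathematica, 1978.
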